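\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{natbib}

\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\fl}{\underline{f}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A conjugate and consistent beta-Stacy prior for non-Markov event histories with bounded intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the multiscale beta-Stacy process, a prior for continuous-time multistate histories with covariates. It has independent increments in time and does not depend on the sample size. We show that i) it is conjugate under right censoring, with an explicit predictive rule of urn type, and that ii) its predictions are consistent whenever the true intensities and the covariate density are bounded. The second result needs no Markov or smoothness assumption, and censoring may depend on the whole observed past, provided complete follow-up has positive conditional probability. In competing risks regression, iii) the posterior attains the minimax pointwise rate if the hazards and the density of patients at risk are H\"older of the order $\beta\leq 1$ used in the prior, and that density is bounded below. If moreover there is a single covariate and $\beta>1/2$, then iv) the same posterior satisfies an efficient Bernstein--von Mises theorem for the standardized cumulative incidence.
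\end{abstract}

\section{Introduction}

After surgery for a tumour, a patient may relapse, die of the disease, or die of another cause. The prognosis at a later visit can depend on the whole record: the baseline covariates, the events that have occurred, and their times. The statistical problem is to learn this dependence from the right-censored records of earlier patients.

The classical Bayesian tools for censored data are the beta process of \citet{Hjort1990} and the beta-Stacy process of \citet{Walker1997}. Their hazards have independent increments. As a result they are conjugate, the posterior hazard at time $t$ depends only on the patients at risk at $t$, and predictions can be generated by reinforced urns \citep{Muliere2000}. They also have good frequentist properties \citep{Kim2001,Kim2004}. Aiming at individual prognosis without restrictive assumptions, \citet{Arfe2018} carried the urn construction over to competing risks and used it in a regression model. Among the directions they proposed are continuous time and Markov multistate processes.

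Such constructions face a dilemma as soon as the past of a patient contains a continuous quantity. One option is to let patients with different pasts share an urn. This leads to the priors for Markov processes \citep{Hjort1990,Kim2012} and semi-Markov processes \citep{Bulla2007,Arfe2021}, which cannot learn any dependence outside the assumed model. The other option is to give each past its own urn. Then a new patient draws from urns that nobody has visited. In the regression model of \citet{Arfe2018}, for instance, the prediction at a new covariate value comes entirely from the parametric centring family. A related difficulty makes the Dirichlet process inconsistent for bivariate censored data \citep{Pruitt1992}, and \citet{Ghosh2006} recover consistency there by using only part of the likelihood.

There are several ways around the dilemma. Frequentist estimators pool similar patients using a bandwidth that shrinks with the sample size \citep{Beran1981,McKeague1990}. A prior that changes with the sample size can do the same, but its predictions no longer come from one exchangeable sequence. Hierarchical priors can learn a partition from the data \citep{Ma2017,Linero2022}, but they do not give hazards with independent increments. A recent Bayesian nonparametric treatment of competing risks is given by \citet{DelSole2026}.

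In this paper we show that independent increments need not be given up. The idea is that a large sample rules out all hazard jumps except those expected to affect about one patient. We build the prior so that jumps of smaller total mass act on smaller sets of histories. A larger sample then selects smaller sets by itself. The weights of the different scales are chosen to telescope, and this gives the selected jumps the right mean size whatever the local density of patients.

The resulting prior is conjugate (Theorem \ref{thm:post}). Our main result, Theorem \ref{thm:cons}, states that its posterior predictions given a patient's past are consistent. It assumes only bounded intensities, a bounded covariate density, and censoring that depends on the observed past and leaves a positive probability of complete follow-up. We know of no earlier prior with independent increments for which consistency has been shown without a structural model for the effect of past transition times or continuous covariates. Under H\"older conditions matched to the prior and a lower bound on the density of patients at risk, we also obtain rates, which are minimax in competing risks regression (Theorem \ref{thm:rate}). For one covariate and smoothness above $1/2$ we obtain a Bernstein--von Mises theorem (Theorem \ref{thm:bvm}).

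\section{The multiscale beta-Stacy process}\label{sec:def}

Patients move in a finite state space during $[0,\tau]$. Each state has a set of possible destinations, and it is absorbing if this set is empty. A \emph{history} consists of a covariate $x\in[0,1)^d$, $d\geq 0$, an initial state $e_0$, and finitely many transitions $(t_1,e_1),(t_2,e_2),\ldots$ with $0<t_1<t_2<\cdots\leq\tau$. Discrete covariates can be coded in the states. Competing risks, illness--death models and recurrent events are special cases.

\begin{definition}
Suppose the history $z$ has exactly $N$ transitions strictly before time $t>0$. Its \emph{route} at $t$ is $\sigma=(e_0,\ldots,e_N)$, and its \emph{profile} at $t$ is the point
$$\xi_t(z)=(x,t_1/t,\ldots,t_N/t)\quad\textrm{of}\quad \mcal{X}_\sigma=[0,1)^d\times\{0<u_1<\cdots<u_N<1\}.$$
The regions $\mcal{X}_\sigma$ of different routes are regarded as disjoint, and $D=d+N$ is the dimension of $\mcal{X}_\sigma$. A \emph{cell of level} $k\geq 0$ is a nonempty intersection of a region with a half-open dyadic cube of side $2^{-k}$. We write $C_k(\xi)$ for the cell of level $k$ containing $\xi$.
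\end{definition}

The pair $(t,\xi_t(z))$ determines the whole history before $t$. The volume of a cell of level $k$ satisfies $2^{-kD}/N!\leq|C|\leq 2^{-kD}$. If $D=0$, the region is a point of volume one, which counts as a separate cell at every level.

\begin{definition}\label{def:prior}
Fix $\beta>0$ and, for each possible transition $c\to e$, a positive bounded measurable function $a_{ce}(t)$. On a region of dimension $D$ put $\omega_k=2^{k(2\beta+D)}$. To a cell $C$ of level $k$ attach the measure
\begin{equation}\label{eqn:levy}
\nu_C(dp)=|C|\,\frac{(1-p)^{\omega_k|C|-1}-(1-p)^{\omega_{k+1}|C|-1}}{p}\,dp,\qquad 0<p<1.
\end{equation}
The \emph{multiscale beta-Stacy process} is the Poisson process $\Phi$ of atoms $(t,C,e,p)$ with intensity $a_{ce}(t)\,dt\,\nu_C(dp)$. Here $C$ ranges over all cells, $c$ is the last state of the route of $C$, and $e$ ranges over the destinations of $c$.
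\end{definition}

Given $\Phi$, patients evolve independently. For each patient, each atom $(t,C,e,p)$ is \emph{active} with probability $p$, independently of the others. The patient moves to $e$ at time $t$ if the atom is active and $C$ contains the patient's current profile. We write $P_\Phi(\varphi\mid s,z)$ for the expectation, given $\Phi$, of a function $\varphi$ of the complete history of a patient whose history up to time $s$ is $z$.

All calculations rest on the following moments. Let $(u)_j=u(u+1)\cdots(u+j-1)$ and
$$g_{j,k}(w)=j!\int_{\omega_k}^{\omega_{k+1}}(w+\omega)^{-j-1}\,d\omega,\qquad w\geq 0.$$

\begin{lemma}\label{lem:mom}
For a cell $C$ of level $k$ and integers $j\geq 1$, $y\geq 0$,
\begin{equation}\label{eqn:I}
I_j(C,y):=\int p^j(1-p)^y\,\nu_C(dp)=(j-1)!\,|C|\left\{\frac{1}{(y+\omega_k|C|)_j}-\frac{1}{(y+\omega_{k+1}|C|)_j}\right\}.
\end{equation}
Moreover, $|C|^{j-1}I_j(C,y)=g_{j,k}(w)$ for some $w$ between $y/|C|$ and $(y+j-1)/|C|$, and
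\begin{equation}\label{eqn:tel}
g_{j,k}'=-g_{j+1,k},\qquad \sum_{k\geq 0}g_{j,k}(w)=\frac{(j-1)!}{(1+w)^j}.
\end{equation}
\end{lemma}
\begin{proof}
Equation (\ref{eqn:I}) is a difference of two beta integrals. Hence $|C|^{j-1}I_j(C,y)$ is the decrease of $\omega\mapsto(j-1)!\prod_{r=0}^{j-1}\{(y+r)/|C|+\omega\}^{-1}$ over $[\omega_k,\omega_{k+1}]$. Minus the derivative of this function lies between the values of $j!(w+\omega)^{-j-1}$ at $w=(y+j-1)/|C|$ and $w=y/|C|$. The second claim follows by continuity of $g_{j,k}$. Equation (\ref{eqn:tel}) is immediate, since $\omega_0=1$.
\end{proof}

\begin{remark}
In particular, $\sum_kI_1(C_k(\xi),0)=1$ for every profile $\xi$. When $\Phi$ is integrated out, a single patient therefore follows the Markov process with rates $a_{ce}(t)$. This is the prior guess. Since these rates are bounded, the dynamics above are almost surely well defined for each $(s,z)$.
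\end{remark}

\section{Posterior distributions and the predictive rule}\label{sec:post}

A patient with history $Z$ is observed on $[0,R\wedge\tau]$, where $R$ is a censoring time. Throughout, censoring depends only on the past, in the sense that
\begin{equation}\label{eqn:cens}
P(R\geq t\mid Z)=G(t,\xi_t(Z))
\end{equation}
for some measurable function $G$. In the Bayesian model $G$ does not involve $\Phi$, and we condition on covariates and initial states. The function $G$ need not be known.

For a sample of $n$ patients, let $Y_t(C)$ be the number with $R_i\geq t$ and $\xi_t(Z_i)\in C$. Atoms have distinct times, so under the model patients who move at the same time share their route and their destination. For an observed transition time $t$, let $m_t$ be the number of patients who move, $e_t$ their destination, and $\mcal{C}_t$ the set of cells that contain all their profiles.

\begin{theorem}\label{thm:post}
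Given the censored sample, $\Phi$ is the union of the following independent parts:
\begin{enumerate}
\item a Poisson process with intensity $a_{ce}(t)\,dt\,(1-p)^{Y_t(C)}\nu_C(dp)$;
\item for each observed transition time $t$, one atom $(t,C,e_t,p)$, where the law of $(C,p)$ is proportional to $\Ind{C\in\mcal{C}_t}\,p^{m_t}(1-p)^{Y_t(C)-m_t}\nu_C(dp)$.
\end{enumerate}
\end{theorem}
\begin{proof}
First let the censoring times be fixed, and consider a data set $\mcal{D}$ with transition times $t_1<\cdots<t_J$ and numbers of movers $m_1,\ldots,m_J$. Its probability given $\Phi$ is zero unless $\Phi$ has atoms $(t_j,C_j,e_{t_j},p_j)$ with $C_j\in\mcal{C}_{t_j}$. In that case it equals
\begin{equation}\label{eqn:lik}
\prod_{j=1}^Jp_j^{m_j}(1-p_j)^{Y_{t_j}(C_j)-m_j}\prod_{\textrm{other atoms}}(1-p)^{Y_t(C)}.
\end{equation}
Under (\ref{eqn:cens}), the conditional law of $R$ before the $(N+1)$-th transition is determined by the history up to the $N$-th. Random censoring therefore multiplies (\ref{eqn:lik}) by a kernel for the censoring times that depends on the observed histories alone.

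Let $F$ and $H$ be nonnegative and measurable. To compute $E[F(\Phi)H(\mcal{D})]$ we sum over $J$, over the sets of movers, and over the time-ordered $J$-tuples of atoms, with weight (\ref{eqn:lik}). We use two properties of a Poisson process with intensity $\mu$. By the multivariate Mecke equation \citep[Theorem 4.4]{Last2017}, an expected sum over $J$-tuples of distinct atoms equals the integral against $\mu^{\otimes J}$ of the expected summand, with those $J$ points added to $\Phi$. By the formula for the Laplace functional, if $0\leq u\leq 1$ and $\int(1-u)\,d\mu<\infty$, then
$$E\Big[F(\Phi)\prod_{\Phi}u\Big]=e^{-\int(1-u)\,d\mu}\,E[F(\Phi')],$$
where $\Phi'$ is Poisson with intensity $u\mu$. We take $u=(1-p)^{Y_t(C)}$, for which $1-u\leq Y_t(C)p$ is integrable by Lemma \ref{lem:mom}. It follows that $E[F(\Phi)H(\mcal{D})]$ is the integral of
$$H(\mcal{D})\sum_{C_1\in\mcal{C}_{t_1},\ldots,C_J\in\mcal{C}_{t_J}}\int E\Big[F\big(\Phi'\cup\{(t_j,C_j,e_{t_j},p_j)\}_{j\leq J}\big)\Big]\prod_{j=1}^Jp_j^{m_j}(1-p_j)^{Y_{t_j}(C_j)-m_j}\nu_{C_j}(dp_j)$$
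against a measure on data sets that depends on neither $F$ nor $H$. For $F\equiv 1$ the sum is positive and finite. Dividing by it gives the stated conditional law.
\end{proof}

\begin{remark}
Each cell acts as an urn, and a patient at risk adds one ball to every urn that contains his or her profile: both exponents in (\ref{eqn:levy}) are raised by $Y_t(C)$. Further data raise the counts again and add or update fixed atoms. Thus the posterior always has the same form and has independent increments in time.
\end{remark}

Taking the mean of each jump gives the predictive rule.

\begin{corollary}\label{cor:pred}
Given the sample, a new patient in state $c$ with profile $\xi$ moves to $e$ at rate $a_{ce}(t)\sum_{C\ni\xi}I_1(C,Y_t(C))$. In addition, at an observed transition time $t$, the patient moves to $e_t$ with probability
$$\frac{\sum_{C\in\mcal{C}_t,\,C\ni\xi}I_{m_t+1}(C,Y_t(C)-m_t)}{\sum_{C\in\mcal{C}_t}I_{m_t}(C,Y_t(C)-m_t)}.$$
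\end{corollary}

\section{Relation with other prior processes}

In the variable $u=-\log(1-p)$, the measure (\ref{eqn:levy}) is $|C|$ times the difference of two beta-Stacy L\'evy densities $e^{-bu}/(1-e^{-u})$. If $D=0$, the levels add up to $dp/p$. For competing risks without covariates we thus obtain an independent beta process for each cause. This is the continuous-time counterpart of the subdistribution beta-Stacy process of \citet{Arfe2018} with $\alpha_{t,0}=1$ and $\alpha_{t,e}=a_{ce}(t)\,dt$.

The proof of Theorem \ref{thm:post} is the Poisson calculus used by \citet{James2006}; see also \citet{Kim1999}. Jumps shared by several groups of patients appear in \citet{Epifani2010}, \citet{Dempsey2018} and \citet{Riva2022}. Jumps localized in a covariate space appear in the kernel beta process of \citet{Ren2011}, and L\'evy mixtures of kernels of varying width in \citet{Wolpert2011}. Without covariates, \citet{Kim2001} showed that consistency depends on the behaviour of the L\'evy density near zero, the right order being $1/p$. What is specific to Definition \ref{def:prior} is the identity (\ref{eqn:tel}), which shares this behaviour out among the scales.

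\section{Consistency without a Markov assumption}\label{sec:cons}

From now on the pairs $(Z_i,R_i)$ are i.i.d.\ from a fixed law $P$.

\begin{assumption}\label{ass}
The covariate has a bounded density. Transitions to $e$ occur with intensity $\lambda_e(t,\xi_t(Z))$, where the $\lambda_e$ are bounded, measurable, and zero for impossible transitions. Censoring satisfies (\ref{eqn:cens}), with $G(\tau,\xi_\tau(Z))>0$ almost surely.
\end{assumption}

The sample then has no ties, almost surely, and we use the posterior of Theorem \ref{thm:post}. By (\ref{eqn:cens}), the observed transitions of patient $i$ have intensity $\Ind{R_i\geq t}\lambda_e(t,\xi_t(Z_i))$. The intensities define the true prediction $P(\varphi\mid s,z)$ for every $(s,z)$. On each region, the measure $P(R\geq t,\ \xi_t(Z)\in\cdot\,)$ has a density $f_t$, the \emph{at-risk density}. It is the product of the density of $(x,e_0)$, the factor $t^N$, $N$ intensities, a survival probability and $G$. Hence it is bounded on each region, uniformly in $t$.

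Let $\Phi^*$ be a draw from the posterior, and let $\|\cdot\|$ be the $L^2$ norm over all sources of randomness. Thus $\|P_{\Phi^*}(\varphi\mid s,z)-P(\varphi\mid s,z)\|^2$ is the expected posterior mean squared error. The letter $K$ denotes constants that do not depend on $n$, $t$ or the profile within a given region.

\subsection{Running the posterior alongside the data}

By Theorem \ref{thm:post}, $\Phi^*$ can be generated in real time. Thin an independent copy of $\Phi$ with retention probabilities $(1-p)^{Y_t(C)}$, and draw an atom whenever a transition is observed. We use the filtration generated by the data, by $\Phi^*$, and by any new patients driven by $\Phi^*$.

At time $t$, write $\xi_i=\xi_t(Z_i)$, and write $i\in C$ if $R_i\geq t$ and $\xi_i\in C$. Put
$$A_i=\sum_{C\ni\xi_i}I_1(C,Y_t(C)-1).$$
The sum of $p^j$ over the atoms of $\Phi^*$ with cell $C$ and destination $e$ has a compensator with density
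\begin{equation}\label{eqn:rho}
\rho_j(t,C,e)=a_{ce}(t)I_j(C,Y_t(C))+I_{j+1}(C,Y_t(C)-1)\sum_{i\in C}\frac{\lambda_e(t,\xi_i)}{A_i},
\end{equation}
where the second term is zero if $Y_t(C)=0$. Define
$$\hat\lambda_e(t,\xi)=\sum_{C\ni\xi}\rho_1(t,C,e),\qquad q(t,\xi)=\sum_e\sum_{C\ni\xi}\rho_2(t,C,e),\qquad r(t,\xi)=\sum_e|\hat\lambda_e-\lambda_e|(t,\xi).$$
A new patient driven by $\Phi^*$ has intensities $\hat\lambda_e$. The rate at which this patient moves simultaneously with a second new patient is at most $q$. Since $p\leq 1$, we always have $q\leq\sum_e\hat\lambda_e\leq Kn$.

Let $0\leq\varphi\leq 1$ be measurable, and let $v(t,Z)$ be the true prediction of $\varphi$ given the part of $Z$ up to time $t$. Let $\Delta_e(t,\xi)\in[-1,1]$ be the change in $v$ caused by a transition to $e$ at time $t$ from profile $\xi$. Conditioning on the next transition shows that, between transitions, $v$ is absolutely continuous with derivative $-\sum_e\lambda_e\Delta_e$. So for every history $Z$ that extends $(s,z)$, with counting processes $N_e$,
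\begin{equation}\label{eqn:duh}
v(t,Z)-v(s,z)=\sum_e\int_s^t\Delta_e(u,\xi_u(Z))\{dN_e(u)-\lambda_e(u,\xi_u(Z))\,du\}.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $Z$ be a new patient driven by $\Phi^*$ from $(s,z)$, and let $T\in[s,\tau]$ be a stopping time determined by $Z$ and the data. With $r$ and $q$ evaluated at $(t,\xi_t(Z))$,
\begin{align}
|E[v(T,Z)]-v(s,z)|&\leq E\int_s^Tr\,dt,\label{eqn:comp1}\\
\|P_{\Phi^*}(\varphi\mid s,z)-v(s,z)\|&\leq\Big\|\int_s^Tr\,dt\Big\|+\Big(E\int_s^Tq\,dt\Big)^{1/2}+P(T<\tau)^{1/2}.\label{eqn:comp2}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{eqn:duh}), $v(T,Z)-v(s,z)=L_T+B_T$, where $L_t=\sum_e\int_s^t\Delta_e(dN_e-\hat\lambda_e\,du)$ is a square integrable martingale and $|B_T|\leq\int_s^Tr\,dt$. This proves (\ref{eqn:comp1}).

Next, $|\varphi(Z)-v(T,Z)|\leq\Ind{T<\tau}$. Condition on $\mcal{H}$, the $\sigma$-field generated by the data and $\Phi^*$. By the triangle inequality it remains to bound $\|E[L_T\mid\mcal{H}]\|$. Let $(Z',T',L')$ be a copy of $(Z,T,L)$ that is conditionally independent given $\mcal{H}$. Then $\|E[L_T\mid\mcal{H}]\|^2=E[L_TL'_{T'}]$, which is the expected covariation of the two stopped martingales. This is at most the expected number of simultaneous transitions up to time $T$, and hence at most $E\int_s^Tq\,dt$.
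\end{proof}

\subsection{The scale selected by the posterior}

Fix a region of dimension $D$ and a time $t$. Let $k_n$ be the largest $k$ with $\omega_k\leq n$, and put
$$h=2^{-k_n}\asymp n^{-1/(2\beta+D)},\qquad \vartheta_k=2^{-|k-k_n|(2\beta+D)}\asymp\min(\omega_k/n,\,n/\omega_k).$$
Then $nh^D\asymp h^{-2\beta}$, and summing geometric series gives
\begin{equation}\label{eqn:geo}
\sum_k\vartheta_k\leq K,\qquad\sum_k\vartheta_k2^{-k\beta}\leq Kh^\beta,\qquad\sum_k\vartheta_k2^{kD}/n\leq Kh^{2\beta}.
\end{equation}

We measure the local regularity of the truth at $\xi$, with $C_k=C_k(\xi)$, by
\begin{align*}
\osc_k(t,\xi)&=\frac{1}{|C_k|}\int_{C_k}\Big\{|f_t(\zeta)-f_t(\xi)|+\sum_e|\lambda_e(t,\zeta)-\lambda_e(t,\xi)|\Big\}\,d\zeta,\\
\fl_t(\xi)&=\min\Big\{1,\ f_t(\xi),\ \inf_k\frac{1}{|C_k|}\int_{C_k}f_t\Big\}.
\end{align*}
To measure the sampling error, let $Y_t^e(C)=\sum_{i\in C}\lambda_e(t,\xi_i)$ and
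$$\delta(C)=\frac{|Y_t(C)-EY_t(C)|+\sum_e|Y^e_t(C)-EY^e_t(C)|}{n|C|}.$$
Let $\delta_l$ be the maximum of $\delta(C)$ over the cells of level $l$. Let $\delta_{k,l}(\xi)$ be its volume-weighted average over the cells of level $l$ that meet $C_k(\xi)$. Define
$$U_t(\xi)=\sum_{k,l}\vartheta_k\vartheta_l\delta_{k,l}(\xi),\qquad\bar U_t=\sum_{k,l}\vartheta_k\vartheta_l\delta_l,\qquad\mcal{G}_t=\{\delta_{k_n}\leq h^{\beta/2}\}.$$
Then $U_t(\xi)\leq\bar U_t$, and for $n\geq 2$ and each fixed $\xi$,
\begin{equation}\label{eqn:prob}
\|U_t(\xi)\|\leq Kh^\beta,\qquad\|\bar U_t\|\leq Kh^\beta\sqrt{\log n},\qquad P(\mcal{G}_t^c)\leq Kh^{-D}\exp(-h^{-\beta}/K).
\end{equation}
Indeed, $Y_t(C)$ and $Y_t^e(C)$ are sums of bounded i.i.d.\ terms with total variance at most $Kn|C|$. This and (\ref{eqn:geo}) give the first bound. Bernstein's inequality and a union bound over the at most $2^{lD}$ cells of level $l$ give the third. They also give $\|\delta_l\|\leq K(x_l^{1/2}+x_l)$ with $x_l=(l+1)2^{lD}/n$, and summing gives the second.

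\begin{lemma}\label{lem:local}
Fix a region and $\varepsilon>0$. For all large $n$, on the event $\mcal{G}_t$, the following hold at every profile $\xi$ of the region.
\begin{enumerate}
\item $\sum_e\hat\lambda_e(t,\xi)\leq K\{1+\log(1/\fl_t(\xi))\}$, where $K$ does not depend on $\varepsilon$.
\item If $\fl_t(\xi)\geq\varepsilon$, then $\rho_2(t,C_k,e)\leq K_\varepsilon\vartheta_k/(n|C_k|)$ for all $k$ and $e$, and
$$q(t,\xi)\leq K_\varepsilon h^{2\beta},\qquad r(t,\xi)\leq K_\varepsilon\Big\{h^{2\beta}+\sum_k\vartheta_k\,\osc_k(t,\xi)+U_t(\xi)\Big\}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
We omit $t$ and write $y(C)=Y(C)/(n|C|)$. On $\mcal{G}_t$ every cell of level at most $k_n$ has $\delta(C)\leq h^{\beta/2}$, and hence $y(C)\leq K$. Keeping only level $k_n$ in the definition of $A_i$ gives
\begin{equation}\label{eqn:Alow}
A_i\geq g_{1,k_n}(Kn)\geq\frac{1}{K'n}\qquad\textrm{for every patient at risk in the region.}
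\end{equation}
If $\fl(\xi)\geq 4h^{\beta/2}$ and $n$ is large, then also
\begin{equation}\label{eqn:Ylow}
\frac{Y(C_k)-1}{n|C_k|}\geq\fl(\xi)-h^{\beta/2}-Kh^{2\beta}\geq\frac{\fl(\xi)}{2}\qquad\textrm{for }k\leq k_n.
\end{equation}

\emph{Part 1.} The first terms of (\ref{eqn:rho}) contribute at most $K$. Let $J_k=I_1(C_k,Y(C_k)-1)$, with $J_k=0$ if $Y(C_k)=0$. Equation (\ref{eqn:I}) gives $YI_2(C,Y-1)\leq 2I_1(C,Y-1)$ for $Y\geq 1$. A patient $i\in C_k$ has $A_i\geq J_0+\cdots+J_k$. Together with (\ref{eqn:Alow}), this bounds the second terms by
$$K\sum_k\frac{J_k}{1/n+J_0+\cdots+J_k}\leq K\log\Big(1+n\sum_kJ_k\Big).$$
We always have $\sum_kJ_k\leq 1$. This suffices if $\fl(\xi)<4h^{\beta/2}$, because then $\log n\leq K\{1+\log(1/\fl(\xi))\}$. Otherwise (\ref{eqn:Ylow}) and (\ref{eqn:tel}) give $\sum_kJ_k\leq 2/(n\fl(\xi))+1/\omega_{k_n+1}\leq 3/(n\fl(\xi))$.

\emph{Part 2.} Constants may now depend on $\varepsilon$. Write $f=f_t(\xi)$ and $\lambda=\lambda_e(t,\xi)$. Call $w\geq 0$ \emph{admissible} at level $l$ if $l>k_n$ or $w\geq n\varepsilon/2$. For admissible $w$ and every cell $C$ of level $l$,
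\begin{equation}\label{eqn:gbound}
n^jg_{j,l}(w)\leq K\vartheta_l\quad(1\leq j\leq 4),\qquad y(C)\,n^jg_{j,l}(w)\leq K\vartheta_l\quad(2\leq j\leq 4).
\end{equation}
For $l\leq k_n$ this follows from $g_{j,l}(w)\leq j!\,\omega_{l+1}w^{-j-1}$. For $l>k_n$ it follows from $n^jg_{j,l}(w)\leq K\vartheta_l^j$ and from $y(C)\leq K2^{(l-k_n)D}\leq K/\vartheta_l$, obtained by comparing $C$ with its ancestor of level $k_n$.

By (\ref{eqn:Ylow}), the arguments that Lemma \ref{lem:mom} supplies for the cells $C_k$ are admissible. So (\ref{eqn:Alow}) and (\ref{eqn:gbound}) give the bound on $\rho_2$, and then (\ref{eqn:geo}) gives the bound on $q$. Also, the first terms of (\ref{eqn:rho}) contribute at most $K/n$ to $\hat\lambda_e$. The rest of $\hat\lambda_e$ is $\sum_kT_k$, where
$$T_k=n^2g_{2,k}(w_k)\,\frac{1}{n|C_k|}\sum_{i\in C_k}\frac{\lambda_e(t,\xi_i)}{nA_i},\qquad\Big|\frac{w_k}{n}-y(C_k)\Big|\leq\frac{1}{n|C_k|}.$$
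We compare $T_k$ with $T_k^0=n^2g_{2,k}(nf)f^2\lambda$. By (\ref{eqn:tel}), $\sum_kT_k^0=\lambda\,(nf)^2/(1+nf)^2=\lambda+O(1/n)$. In $T_k$, replace in turn $1/(nA_i)$ by $f$, then $Y^e(C_k)/(n|C_k|)$ by $f\lambda$, and then $w_k$ by $nf$. Using (\ref{eqn:gbound}) we obtain
\begin{equation}\label{eqn:Tk}
|T_k-T_k^0|\leq K\vartheta_k\Big(\osc_k+\delta_{k,k}+\frac{2^{kD}}{n}\Big)+\frac{Kn^2g_{2,k}(w_k)}{n|C_k|}\sum_{i\in C_k}\Big|\frac{1}{nA_i}-f\Big|.
\end{equation}

It remains to bound the last term. Call a cell of level at most $k_n$ \emph{sparse} if $Y(C)-1<n\varepsilon|C|/2$. Suppose first that $\xi_i$ lies in no sparse cell. We compare $A_i$ term by term with $\sum_lg_{1,l}(nf)=1/(1+nf)$. The mean value theorem and (\ref{eqn:Alow}) give
$$\Big|\frac{1}{nA_i}-f\Big|\leq\frac1n+K\sum_ln^2\bar g_l\Big\{|y(C_l(\xi_i))-f|+\frac{2^{lD}}{n}\Big\},$$
where $\bar g_l$ is the maximum of $g_{2,l}$ over admissible arguments. Insert this in (\ref{eqn:Tk}).
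\begin{itemize}
\item For $l\geq k$, group the patients by their cell $C$ of level $l$. That cell receives the weight $y(C)|C|/|C_k|$, and $y(C)n^2\bar g_l\leq K\vartheta_l$.
\item For $l<k$, all patients have the same cell $C_l$. Their total weight is at most $y(C_k)$, and $y(C_k)n^2g_{2,k}(w_k)\leq K\vartheta_k$.
\end{itemize}
Hence these patients contribute at most
$$K\vartheta_k\sum_l\vartheta_l\big(\osc_{\min(k,l)}+\delta_{k,l}+2^{lD}/n\big).$$

Now consider the patients $i\in C_k$ who lie in a sparse cell. By (\ref{eqn:Ylow}), such a cell is strictly contained in $C_k$. For large $n$ a sparse cell has $Y(C)\leq\frac34nf|C|$, and so
$$Y(C)\leq 3\{nf|C|-Y(C)\}\leq 3\sum_{C'\subset C\textrm{ of level }k_n}\big|Y(C')-nf|C'|\big|.$$
The maximal sparse cells are disjoint, so there are at most $3n|C_k|(\osc_k+\delta_{k,k_n})$ such patients. By (\ref{eqn:Alow}) they contribute at most $K\vartheta_k(\osc_k+\delta_{k,k_n})$ to (\ref{eqn:Tk}).

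Finally, sum over $k$ and use (\ref{eqn:geo}). Here $\vartheta_{k_n}=1$, and $\delta_{k,k}\leq\delta_{k,k_n}$ for $k\leq k_n$ by the triangle inequality. For $k>k_n$, the factor $\vartheta_k$ in the first term of (\ref{eqn:Tk}) may be replaced by $\vartheta_k^2$, since that term involves only $g_{2,k}$ and $g_{3,k}$. So all the terms involving $\delta$ add up to at most $KU_t(\xi)$.
\end{proof}

\subsection{The consistency theorem}

\begin{theorem}\label{thm:cons}
Let Assumption \ref{ass} hold, and take any $\beta>0$ in the prior. Fix $s\in[0,\tau)$. For $P$-almost every history $z$ up to time $s$, and every bounded measurable function $\varphi$ of the complete history,
$$\|P_{\Phi^*}(\varphi\mid s,z)-P(\varphi\mid s,z)\|\longrightarrow 0\qquad\textrm{as }n\to\infty.$$
\end{theorem}
\begin{proof}
We first establish two properties of almost every true history $Z$. By Lebesgue's differentiation theorem, for each $t$ we have $\osc_k(t,\xi)\to 0$ at almost every $\xi$. The profile $\xi_t(Z)$ has a density on each region. By Fubini's theorem, almost surely,
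\begin{equation}\label{eqn:as1}
\osc_k(t,\xi_t(Z))\to 0\qquad\textrm{for almost every }t.
\end{equation}
Next, a region has volume at most one. Considering the maximal cells on which the average of $f_t$ is below $u\leq 1$, we find $\int f_t\Ind{\fl_t<u}\leq 2u$ on each region. Therefore $\int f_t\log(1/\fl_t)\leq 2$, and
$$E\int_0^\tau G(t,\xi_t)\log\{1/\fl_t(\xi_t)\}\Ind{\xi_t\in\mcal{X}_\sigma}\,dt\leq 2\tau.$$
A history visits finitely many regions, and $G(t,\xi_t)\geq G(\tau,\xi_\tau)>0$. Hence, almost surely,
\begin{equation}\label{eqn:as2}
\int_0^\tau\log\{1/\fl_t(\xi_t(Z))\}\,dt<\infty.
\end{equation}
For almost every $z$, both (\ref{eqn:as1}) and (\ref{eqn:as2}) hold $P(\cdot\mid s,z)$-almost surely. Fix such a $z$, let $0\leq\varphi\leq 1$, and let $\eta>0$.

Choose $N_0$ so that, under $P(\cdot\mid s,z)$, more than $N_0$ transitions occur with probability below $\eta/2$. Only finitely many routes have at most $N_0$ transitions. We take the intersection of their events $\mcal{G}_t$, and the maximum of their variables $\bar U_t$ and of their constants. On these routes, for large $n$, Lemma \ref{lem:local} gives
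\begin{equation}\label{eqn:dom}
r(t,\xi)+q(t,\xi)\leq\Gamma_n(t,\xi)+K_\varepsilon\bar U_t+Kn\Ind{\mcal{G}_t^c},
\end{equation}
where $\Gamma_n$ is the nonrandom function
$$\Gamma_n=K_\varepsilon\Big(h^{2\beta}+\sum_k\vartheta_k\,\osc_k\Big)+K\{1+\log(1/\fl_t)\}\Ind{\fl_t<\varepsilon}.$$
Let $W_n$ be the time integral of the last two terms in (\ref{eqn:dom}). By (\ref{eqn:prob}), $E[W_n]\to 0$.

Let $B_n$ be the set of histories that have more than $N_0$ transitions or satisfy $\int_s^\tau\Gamma_n(t,\xi_t)\,dt>\eta/2$. Along almost every true history with at most $N_0$ transitions, the integral of the second term of $\Gamma_n$ tends to zero as $\varepsilon\to 0$, by (\ref{eqn:as2}). For fixed $\varepsilon$, the integral of the first term tends to zero as $n\to\infty$, by (\ref{eqn:as1}) and bounded convergence. We can therefore fix $\varepsilon$ so that $P(B_n\mid s,z)\leq\eta$ for all large $n$.

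Now let $Z$ be a new patient driven by $\Phi^*$. Let $T$ be the first time at which $Z$ has more than $N_0$ transitions or $\int_s^t(r+q)\,du$ reaches $\eta$, with $T=\tau$ if neither happens. If $T<\tau$ and $W_n<\eta/2$, then by (\ref{eqn:dom}) every continuation of $Z$ beyond $T$ belongs to $B_n$. Applying (\ref{eqn:comp1}) to the indicator of $B_n$ gives
$$P(T<\tau)\leq P(W_n\geq\eta/2)+P(B_n\mid s,z)+\eta\leq 2\eta+o(1).$$
By (\ref{eqn:comp2}), the upper limit of the norm in the statement is at most $\eta+\sqrt\eta+\sqrt{2\eta}$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
Take $s=0$ and average over the law of the covariate and the initial state. By Jensen's inequality and bounded convergence, the posterior is then consistent for the probability of every measurable set of histories. This includes state occupation probabilities and the joint law of successive event times.
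\end{remark}

\section{Rates and cumulative incidence regression}\label{sec:regr}

\subsection{Contraction rates}

\begin{theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, let the prior have $\beta\leq 1$, and fix $(s,z)$. Suppose that only finitely many routes ending in a non-absorbing state can be reached from $z$, its own route included, and let $D^*$ be their largest dimension. Suppose that on their regions, for all $t\in(s,\tau]$, we have $f_t\geq\varepsilon>0$, and that $f_t$ and the $\lambda_e(t,\cdot)$ are $\beta$-H\"older with a common constant. Then for all measurable $0\leq\varphi\leq 1$ and $n\geq 2$,
$$\|P_{\Phi^*}(\varphi\mid s,z)-P(\varphi\mid s,z)\|\leq Kn^{-\beta/(2\beta+D^*)}\sqrt{\log n}.$$
If every destination of the current state of $z$ is absorbing, the factor $\sqrt{\log n}$ can be omitted. The constant does not depend on $\varphi$, and it depends on $z$ only through its route.
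\end{theorem}
\begin{proof}
On these regions $\osc_k\leq K2^{-k\beta}$. For large $n$, Lemma \ref{lem:local} and (\ref{eqn:geo}) give
$$r(t,\xi)\leq K\{h^\beta+U_t(\xi)+n\Ind{\mcal{G}_t^c}\},\qquad q(t,\xi)\leq K\{h^{2\beta}+n\Ind{\mcal{G}_t^c}\},$$
and $h^\beta\leq Kn^{-\beta/(2\beta+D^*)}$. After absorption $r=q=0$. Apply (\ref{eqn:comp2}) with $T=\tau$, bound $U_t(\xi_t(Z))$ by the sum of the variables $\bar U_t$ of the regions, and use Minkowski's inequality and (\ref{eqn:prob}). If all destinations are absorbing, the profile of the new patient is nonrandom until absorption, and the first bound in (\ref{eqn:prob}) applies instead of the second.
\end{proof}

In competing risks regression there is one initial state, and its destinations $1,\ldots,J$ are absorbing. The profile is then the covariate $x$. Under the conditions of Theorem \ref{thm:rate}, the posterior of the cumulative incidence $F(t,e\mid x)$ contracts at the rate $n^{-\beta/(2\beta+d)}$ at every $x$.

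\begin{remark}
For $d\geq 1$ this rate is minimax, as in ordinary regression \citep{Stone1980}. Take uniform covariates and no censoring, and put $h=n^{-1/(2\beta+d)}$. Compare the model in which all hazards equal one with the model in which $\lambda_1$ is changed to $1+(h-|x-x_0|)_+^\beta$. Both satisfy the conditions of Theorem \ref{thm:rate} with constants free of $n$. The Kullback--Leibler divergence between the two samples is at most $Knh^{2\beta+d}=K$, while the values of $F(\tau,1\mid x_0)$ differ by at least $h^\beta/K$. By the two-point bound \citep[Theorem 2.2]{Tsybakov2009}, every estimator has root mean squared error of order at least $h^\beta$ under one of the two models.
\end{remark}

\begin{remark}
In a multistate model without cycles, the conditions of Theorem \ref{thm:rate} hold for every $s>0$ if the density of $(x,e_0)$, the possible intensities and $G$ are bounded away from zero and $\beta$-H\"older in the covariates and all the times involved. This follows from the product form of $f_t$.
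\end{remark}

\subsection{Efficient inference for the standardized cumulative incidence}

Consider competing risks regression with $d=1$. For a $\beta$-H\"older probability density $\pi$ describing a target population, let $\Psi=\int F(\tau,1\mid x)\pi(x)\,dx$, and let $\Psi^*$ be the same quantity computed from $\Phi^*$. Let $S(t\mid x)$ be the true survival function, and define $\Delta_e$ as in (\ref{eqn:duh}) for the indicator of failure from cause 1. Put
$$\gamma_e(t,x)=\pi(x)S(t\mid x)\Delta_e(t,x),\qquad V=\sum_e\int_0^\tau\!\!\int\frac{\gamma_e^2\lambda_e}{f_t}\,dx\,dt,$$
and
$$\hat\Psi=\Psi+\frac1n\sum_{i,e}\int_0^\tau\frac{\gamma_e(t,X_i)}{f_t(X_i)}\,dM_{ie}(t).$$
Here $X_i$ is the covariate of patient $i$, and $M_{ie}$ is the compensated count of that patient's observed failure from cause $e$. By the central limit theorem, $\sqrt n(\hat\Psi-\Psi)$ converges in law to $N(0,V)$.

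The variance $V$ is the efficiency bound. Indeed, multiplying $\lambda_e$ by $1+u\psi_e(t,x)$ gives the score $\sum_e\int\psi_e\,dM_{ie}$ at $u=0$, and changes $\Psi$ at the rate $\sum_e\iint\gamma_e\lambda_e\psi_e$. This rate is the covariance of the score with $\sum_e\int(\gamma_e/f_t)\,dM_{ie}$, which is itself a score.

\begin{theorem}\label{thm:bvm}
In this setting, suppose that the conditions of Theorem \ref{thm:rate} hold with $s=0$ and $1/2<\beta\leq 1$. Then the posterior law of $\sqrt n(\Psi^*-\hat\Psi)$ converges weakly to $N(0,V)$ in probability. In particular, if $V>0$, equal-tailed credible intervals for $\Psi$ have asymptotically correct coverage.
\end{theorem}
\begin{proof}
Since $\beta>1/2$ and $D=1$, we have $h^{2\beta}=o(n^{-1/2})$. We also have $\sum_k\vartheta_k2^{-2k\beta}\leq Kh^{2\beta}$. All time integrands below are bounded by powers of $n$, so by (\ref{eqn:prob}) the events $\mcal{G}_t^c$ contribute negligibly to their expectations.

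\emph{Step 1: linearization.} Average (\ref{eqn:duh}) over a new patient with covariate density $\pi$, given $\Phi^*$. With $S^*$ the survival function under $\Phi^*$ and $H_e=\pi\{S^*(t-\mid x)-S(t\mid x)\}\Delta_e$, this gives
$$\Psi^*-\Psi=\sum_{(t,C,e,p)\in\Phi^*}p\int_C(\gamma_e+H_e)\,dx-\sum_e\iint(\gamma_e+H_e)\lambda_e\,dx\,dt.$$
The function $H_e$ is predictable. By Theorem \ref{thm:rate} and its proof, $\|H_e(t,x)\|$ and $\|r(t,x)\|$ are at most $Kh^\beta$. The terms in $H_e$ add up to a martingale plus $\sum_e\iint H_e(\hat\lambda_e-\lambda_e)$, and the latter has absolute mean $O(h^{2\beta})$. By Lemma \ref{lem:local}, the variance of the martingale is
$$E\int\sum_{C,e}\rho_2(t,C,e)\Big(\int_CH_e\,dx\Big)^2dt\leq E\iint\sum_{k,e}|C_k(x)|\,\rho_2(t,C_k(x),e)H_e^2\,dx\,dt=O(h^{2\beta}/n).$$
The atoms in the Poisson part of $\Phi^*$ contribute $O(1/n)$ in absolute mean to the terms in $\gamma_e$. Hence
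\begin{equation}\label{eqn:lin}
\Psi^*-\Psi=\sum_i\chi_i-\sum_e\iint\gamma_e\lambda_e\,dx\,dt+o_P(n^{-1/2}).
\end{equation}
The sum is over the observed failures, and $\chi_i=p\int_C\gamma_e(t,x)\,dx$ is computed from the atom attached to failure $i$. Given the data, the $\chi_i$ are independent.

\emph{Step 2: posterior fluctuations.} Let $\Pi_k$ denote averaging over the cells of level $k$. If patient $i$ fails from cause $e$ at time $t$, Lemma \ref{lem:mom} shows that the $j$-th posterior moment of $n\chi_i$ is
\begin{equation}\label{eqn:mu}
\mu_j(i,t,e)=\frac{\sum_kn^{j+1}g_{j+1,k}(w_{j,k})\,\{\Pi_k\gamma_e(t,X_i)\}^j}{\sum_kn\,g_{1,k}(w_{0,k})},
\end{equation}
where $w_{j,k}$ is within $j2^k$ of $2^k\{Y_t(C_k(X_i))-1\}$. This expression is predictable. On $\mcal{G}_t$, replace every $w_{j,k}$ by $nf_t(X_i)$ and $\Pi_k\gamma_e$ by $\gamma_e$. Then (\ref{eqn:tel}), (\ref{eqn:Alow}) and (\ref{eqn:gbound}) give
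\begin{equation}\label{eqn:mu2}
\big|\mu_j-j!\,(\gamma_e/f_t)^j\big|\leq K(h^\beta+\bar U_t),\qquad j=1,2,
\end{equation}
and show that the third absolute moment of $n\chi_i$ is bounded. Taking compensators of the sums over failures and using the law of large numbers, we find that $n\sum_i\mathrm{Var}(\chi_i\mid\textrm{data})\to V$ and $n^{3/2}\sum_iE[|\chi_i|^3\mid\textrm{data}]\to 0$ in probability. By Lyapunov's theorem, the posterior law of $\sqrt n\sum_i(\chi_i-E[\chi_i\mid\textrm{data}])$ tends to $N(0,V)$ in probability.

\emph{Step 3: centring.} Let $Y_i$ indicate that patient $i$ is uncensored and alive just before $t$. Then
$$\sum_iE[\chi_i\mid\textrm{data}]-\sum_e\iint\gamma_e\lambda_e=\frac1n\sum_{i,e}\int\mu_1\,dM_{ie}+\sum_e\int b_e(t)\,dt,$$
where $b_e(t)=n^{-1}\sum_iY_i\lambda_e(t,X_i)\mu_1(i,t,e)-\int\gamma_e\lambda_e\,dx$. By (\ref{eqn:mu2}) and the martingale isometry, the first term on the right is $\hat\Psi-\Psi+o_P(n^{-1/2})$. In view of (\ref{eqn:lin}), it remains to prove that $E|b_e(t)|=o(n^{-1/2})$ uniformly in $t$.

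\emph{Step 4: the bias.} Fix $t$ and $e$ and omit them. Put $\tilde f=f+1/n$ and
$$u_{ik}=\frac{2^k\{Y(C_k(X_i))-1\}}{n}-f(X_i),\qquad r_k=\Pi_k\gamma-\gamma.$$
On $\mcal{G}_t$, expand the numerator and the denominator of (\ref{eqn:mu}) around $nf(X_i)$. The derivatives are bounded by (\ref{eqn:gbound}), and the denominator is bounded below by (\ref{eqn:Alow}). With all functions evaluated at $X_i$,
\begin{equation}\label{eqn:taylor}
\mu_1=\frac{\gamma}{\tilde f}+\sum_k(\alpha_kr_k-\alpha_k'u_{ik})+O\Big(\sum_k\vartheta_k\big(u_{ik}^2+r_k^2+2^k/n\big)\Big),
\end{equation}
where
$$\alpha_k=\tilde f\,n^2g_{2,k}(nf),\qquad\alpha_k'=\gamma\{\tilde f\,n^3g_{3,k}(nf)-n^2g_{2,k}(nf)\}.$$
The function $\gamma$ is $\beta$-H\"older, uniformly in $t$, because $\pi$ and the hazards are. So by (\ref{eqn:gbound}) the supremum norms and H\"older constants of $\alpha_k$ and $\alpha'_k$ are at most $K\vartheta_k$. By (\ref{eqn:tel}), $\sum_k\alpha'_k=\gamma/\tilde f^2$. The remainder in (\ref{eqn:taylor}) contributes $O(h^{2\beta})$ to $E|b|$, since $E[Y_iu_{ik}^2]\leq K(2^{-2k\beta}+2^k/n)$.

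Write $\mathbb{G}\psi=n^{-1}\sum_iY_i\psi(X_i)-\int\psi f$, so that $\|\mathbb{G}\psi\|\leq\sup|\psi|/\sqrt n$. The leading term of (\ref{eqn:taylor}), together with $-\int\gamma\lambda$, contributes $\mathbb{G}(\lambda\gamma/f)+O(1/n)$ to $b$. Split
$$u_{ik}=(\Pi_kf-f)(X_i)+\tilde u_{ik}+O(1/n),\qquad\tilde u_{ik}=\frac1n\sum_{j\neq i}\big\{2^kY_j\Ind{X_j\in C_k(X_i)}-\Pi_kf(X_i)\big\}.$$
Since $\Pi_k$ is an orthogonal projection, $\int\psi\,(\Pi_k\psi'-\psi')=-\int(\Pi_k\psi-\psi)(\Pi_k\psi'-\psi')$. The contributions of $r_k$ and of $\Pi_kf-f$ therefore have mean $O(\vartheta_k2^{-2k\beta})$ and standard deviation $O(\vartheta_k2^{-k\beta}n^{-1/2})$. Their sum over $k$ is $o(n^{-1/2})$ in $L^2$.

Finally, $n^{-1}\sum_iY_i(\lambda\alpha_k')(X_i)\,\tilde u_{ik}$ is a centred $U$-statistic whose kernel has second moment at most $K\vartheta_k^22^k$. By Hoeffding's decomposition it equals $\mathbb{G}\{\Pi_k(f\lambda\alpha'_k)\}$ up to an error of norm at most $K\vartheta_k2^{k/2}/n$. These errors add up to $O(h^\beta n^{-1/2})$. Moreover, $\sum_k\Pi_k(f\lambda\alpha'_k)=\lambda\gamma/f+O(h^\beta)$ uniformly. Since these terms enter (\ref{eqn:taylor}) with a minus sign, they cancel $\mathbb{G}(\lambda\gamma/f)$ up to $O(h^\beta n^{-1/2})$. Hence $E|b|=o(n^{-1/2})$, as required.
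\end{proof}

\section{Concluding remarks}

Conjugacy through independent increments is compatible with consistent nonparametric prediction from a patient's whole past. The prior never estimates a bandwidth, and the censoring law never enters the posterior. The amount of pooling at each time is set by the numbers at risk, through the predictive rule of Corollary \ref{cor:pred}.

Some questions remain open. First, our frequentist results concern continuous event times with bounded intensities; they do not cover true laws with ties, or singular laws for the continuous covariates. Second, the minimax rate requires $\beta$ to match the smoothness of the truth, and we do not know whether a prior with independent increments can adapt to it. Third, Theorem \ref{thm:bvm} is limited to competing risks with one covariate. Its extension to marginal functionals of the non-Markov illness--death model, whose profiles are also one-dimensional, is a natural next step.

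\end{document}
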